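# ARBITRARILY SLOW CLOSING OF THE DUALITY GAP IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Champion's property $\mathcal D$ guarantees that the value of a convex program with a finite-valued objective is the limit of the values of its relaxations. We determine for which feasible sets this statement can be supplemented with a rate. Let $C\subset\mathbb R^N$ be nonempty, closed and convex. If the barrier cone of $C$ has countably many faces, then each constraint with property $\mathcal D$ and feasible set $C$ has one rate, valid up to a constant factor for all finite convex objectives bounded below on $C$. Otherwise we construct a single $C^\infty$ convex constraint, with property $\mathcal D$ and feasible set $C$, for which a suitable linear objective makes the convergence slower than any prescribed rate. This happens for the Lorentz cone of $\mathbb R^3$, and never in the plane. The same condition decides whether Lagrange multipliers can always be restored by one rescaling of the constraint. We also show that property $\mathcal D$ forces Hausdorff convergence of the relaxed feasible sets exactly when $C$ is a Hausdorff limit of polyhedra.

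**Keywords.** Duality gap, property $\mathcal D$, barrier cone, arbitrarily slow convergence, exact penalty.

**MSC 2020.** 90C25, 90C31, 90C46, 52A20.

## 1. Introduction

Given convex functions $f,f_1,\dots,f_k:\mathbb R^N\to\mathbb R$, put $h:=\max\{0,f_1,\dots,f_k\}$ and consider the programs

$$(P_s)\qquad v_f(s):=\inf\{f(x): h(x)\le s\},\qquad s\ge0 .$$

Suppose that the feasible set $C:=\{h=0\}$ of $(P_0)$ is nonempty and that $v_f(0)$ is finite. The Lagrangian dual

$$(D)\qquad \sup_{\lambda\ge0}\theta_f(\lambda),\qquad \theta_f(\lambda):=\inf_x\{f(x)+\lambda h(x)\},$$

has the value $\lim_{s\downarrow0}v_f(s)$. Thus the duality gap vanishes exactly when the error

$$e_f(s):=v_f(0)-v_f(s)$$

tends to $0$ with $s$. Champion [6] found the condition on $h$, called property $\mathcal D$, which is necessary and sufficient for this to hold for every such $f$. It covers Slater's condition, coercive constraints, and the conditions of Li [13], Kummer [11] and Auslender [2].

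Property $\mathcal D$ says nothing about the size of $e_f(s)$, although this quantity determines the feasibility tolerance and the multiplier needed to reach a given accuracy. No rate can serve for all constraints, as flat functions of one variable show. The real question concerns a *fixed* constraint $h$ with property $\mathcal D$: is there a function $\omega(s)\to0$ such that $e_f(s)=O(\omega(s))$ for every objective $f$? The answer is positive under each of the sufficient conditions just listed (see proposition 3.6 and §4).

We show that it is negative in general, and we identify the feasible sets responsible. The criterion involves the barrier cone of $C$, that is, the cone of linear forms bounded above on $C$. If this cone has countably many faces, every constraint with property $\mathcal D$ and feasible set $C$ has such a rate. If it has uncountably many, there is a $C^\infty$ convex constraint with property $\mathcal D$ and feasible set $C$ such that, whatever $\omega$ is, some linear objective satisfies $e_f(s)\ge\omega(s)$ for all small $s$. This is theorem 3.4. Behaviour of this kind is familiar for sequences of operators in infinite dimension [7]. Here it occurs in $\mathbb R^3$, with one smooth constraint whose feasible set is a circular cone. To our knowledge, neither the criterion nor a finite dimensional example was known. Related work is discussed after theorem 4.1.

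In §2 we define the rates for quasiconvex constraints on a normed space, reduce the question to linear objectives, and treat compact feasible sets in Banach spaces. Section 3 contains the finite dimensional characterizations. In §4 we derive their consequences for the dual problem and for multipliers.

## 2. Rates in quasiconvex programming

Let $E$ be a real normed space and let $C\subset E$ be nonempty, closed and convex. A *description* of $C$ is an l.s.c. quasiconvex function $h:E\to[0,+\infty]$ with $\{h=0\}=C$. For $s\ge0$ and $l\in E^*$ we write

$$C_s:=\{h\le s\},\qquad \sigma_s(l):=\sup_{x\in C_s}\langle l,x\rangle,\qquad \sigma:=\sigma_0,\qquad K:=\{\sigma<+\infty\}.$$

The convex cone $K$ is the *barrier cone* of $C$. It need not be closed.

An objective $f:E\to\mathbb R\cup\{+\infty\}$ is *admissible* if it is convex and l.s.c., finite and continuous at some point of $C$, and bounded below on $C$. We define $v_f$ and $e_f$ as in §1. The admissible linear objectives are the forms $f=-l$ with $l\in K$, and for them $e_f(s)=\sigma_s(l)-\sigma(l)$.

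Following [6], $h$ satisfies $\mathcal D(0)$ if $\bigcap_{s>0}\overline{C_s+L}=\overline{C+L}$ for all closed subspaces $L\subset E$. By [6, theorem 2.6], this is equivalent to $\lim_{s\downarrow0}e_f(s)=0$ for all admissible $f$, and also to

$$\forall l\in K\qquad \lim_{s\downarrow0}\sigma_s(l)=\sigma(l). \tag{2.1}$$

A *modulus* is a nondecreasing function $\omega:[0,+\infty[\,\to[0,+\infty[$ with $\lim_{s\downarrow0}\omega(s)=0$.

**Definition 2.1.** *A description $h$ of $C$*

- *has a* uniform rate *if $\Delta(s):=\sup_{x\in C_s}d(x,C)$ tends to $0$ as $s\downarrow0$;*
- *has a* common rate *if there is a modulus $\omega$ such that $e_f(s)=O(\omega(s))$ as $s\downarrow0$ for each admissible $f$, with a constant that may depend on $f$;*
- *is* arbitrarily slow *if it satisfies $\mathcal D(0)$ and, for each modulus $\omega$, there is an admissible linear $f$ with $e_f(s)\ge\omega(s)$ for all sufficiently small $s>0$.*

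A common rate implies $\mathcal D(0)$. An arbitrarily slow description cannot have a common rate $\omega$, as one sees by applying the definition to the modulus $\sqrt{\omega(s)+s}$.

Linear objectives are the worst ones for these questions.

**Lemma 2.2.** *For each admissible $f$ there is $l\in K$ such that $e_f(s)\le\sigma_s(l)-\sigma(l)$ for all $s\ge0$.*

*Proof.* Since $f$ is finite and continuous at a point of $C$, Fenchel's duality theorem provides $l\in E^*$ with $v_f(0)=-f^*(-l)-\sigma(l)$. Then $l\in K$ and

$$\forall x\in E\qquad f(x)\ge v_f(0)+\sigma(l)-\langle l,x\rangle . \tag{2.2}$$

It remains to take the infimum over $C_s$. □

Since $\sigma_s(l)-\sigma(l)\le\|l\|\Delta(s)$, a description with a uniform rate has the common rate $\min\{1,\Delta\}$.

All our examples come from the next lemma. Its smooth version is close to the construction of Azagra and Ferrera [3].

**Lemma 2.3.** *Let $X_1,X_2,\dots$ be nonempty bounded subsets of $E$ such that*

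$$\forall l\in K\qquad \limsup_{i\to\infty}\ \sup_{x\in X_i}\langle l,x\rangle\le\sigma(l). \tag{2.3}$$

*Then $C$ has a convex Lipschitz description $h$ which satisfies $\mathcal D(0)$ and is at most $2^{-i}$ on $X_i$ for each $i$. If $E=\mathbb R^N$, it can be taken of class $C^\infty$. If $C\cup\bigcup_iX_i$ is bounded, so are the sublevel sets of $h$.*

*Proof.* Let $A_n$ be the closed convex hull of $C\cup\bigcup_{i\ge n}X_i$. By (2.3), its support function $\sigma_{A_n}$ decreases to $\sigma$ on $K$.

Choose a convex 1-Lipschitz function $g_n\ge0$ which vanishes on $A_n$ and satisfies $g_n\ge d(\cdot,A_n)-2/n$. In general $g_n:=d(\cdot,A_n)$ will do. In $\mathbb R^N$ we take instead the convolution of $\max\{0,d(\cdot,A_n)-1/n\}$ with a smooth probability density supported in the ball of radius $1/n$. Each derivative of positive order of this function is bounded. In both cases $g_n\le d(\cdot,C)$.

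Pick $c_n\in\,]0,2^{-n}]$ so that $c_nd(\cdot,C)\le2^{-n}$ on $X_1\cup\dots\cup X_n$. In $\mathbb R^N$, require also that $c_n\|D^jg_n\|_\infty\le2^{-n}$ for $1\le j\le n$. Then $h:=\sum_nc_ng_n$ is convex and Lipschitz, vanishes on $C$, and is smooth when $E=\mathbb R^N$. On $X_i$ the terms with $n\le i$ vanish, so $h\le2^{-i}$ there.

If $h(x)\le s$, then $d(x,A_n)\le s/c_n+2/n$ for all $n$. This gives the boundedness assertion, and also

$$\forall l\in K\qquad \langle l,x\rangle\le\sigma_{A_n}(l)+\|l\|\,(s/c_n+2/n).$$

Taking $s=0$ and letting $n\to\infty$ shows that $\{h=0\}=C$. Taking the supremum over $x\in C_s$, then letting $s\downarrow0$ and finally $n\to\infty$, gives (2.1). □

In infinite dimension, slow convergence is easy to produce by a standard lethargy argument (compare [7]). A Banach space has the *Schur property* if its weakly convergent sequences converge in norm.

**Proposition 2.4.** *Let $E$ be a Banach space.*

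i. *If $E$ has the Schur property and $C$ is compact, every description of $C$ satisfying $\mathcal D(0)$ has a uniform rate.*

ii. *If $E$ lacks the Schur property and $C$ is bounded, then $C$ has an arbitrarily slow convex Lipschitz description with bounded sublevel sets.*

*Proof.* In both cases $K=E^*$.

i. Suppose that $x_n\in C_{1/n}$ and $d(x_n,C)\ge\varepsilon>0$ for all $n$. By (2.1), $\limsup_n\langle l,x_n\rangle\le\sigma(l)$ for all $l$. Hence $(x_n)$ is bounded, and its weak\* cluster points in $E^{**}$ lie in the compact convex set $C$. By the Eberlein–Šmulian theorem, a subsequence converges weakly to a point of $C$. It then converges in norm, a contradiction.

ii. The Bessaga–Pełczyński selection principle [1] provides a normalized weakly null basic sequence $(u_i)$. Its coordinate functionals extend to a bounded sequence $(u_i^*)$ in $E^*$. Apply lemma 2.3 with $X_i:=C+u_i$.

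Given a modulus $\omega$, choose $i_1<i_2<\cdots$ with $\omega(2^{-i_k})\le2^{-k-1}$, and put $l:=\sum_k2^{-k}u_{i_k}^*$. For $2^{-i_{k+1}}\le s\le2^{-i_k}$ we obtain

$$\sigma_s(l)-\sigma(l)\ge\langle l,u_{i_{k+1}}\rangle=2^{-k-1}\ge\omega(s).\qquad\square$$

## 3. Rates in the finite dimensional case

From now on $E=\mathbb R^N$, with the Euclidean norm $|\cdot|$. By proposition 2.4.i, slow convergence now requires an unbounded feasible set.

In the next three lemmas, $K$ is any convex cone of $\mathbb R^N$ containing $0$. A *face* of $K$ is a convex cone $F$ with $0\in F\subset K$ such that, for $l,l'\in K$, the relation $l+l'\in F$ implies $l,l'\in F$. Intersections of faces are faces, and the smallest face is $K\cap(-K)$. Since $\operatorname{span}F=F-F$, every face satisfies

$$F=K\cap\operatorname{span}F. \tag{3.1}$$

In particular, a face strictly contained in another has smaller dimension. The word "countable" includes "finite".

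**Lemma 3.1.** *If $K$ has countably many faces, there is a sequence $(l_i)$ in $K$ such that every element of $K$ is a finite nonnegative combination of the $l_i$.*

*Proof.* Take the union of countable dense subsets of all the faces. Each $l\in K$ lies in the relative interior of some face $F$ [16, theorem 18.2]. It therefore lies in the relative interior of a simplex of dimension $\dim F$ contained in $F$. This remains true when the vertices are moved slightly into the dense subset of $F$. □

In the opposite case, a $\Delta$-system argument produces many faces which overlap only in a fixed one.

**Lemma 3.2.** *If $K$ has uncountably many faces, there are a face $R$ and an uncountable family $\mathcal G$ of faces, all different from $R$, such that $F\cap F'=R$ for distinct $F,F'\in\mathcal G$.*

*Proof.* Let $p$ be the least dimension in which there are uncountably many faces. Among the faces contained in uncountably many $p$-dimensional faces, choose one, $R$, of largest dimension. Such faces exist, since $K\cap(-K)$ is one, and $\dim R<p$.

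There are only countably many faces $R'\supsetneq R$ of dimension less than $p$, and each lies in only countably many $p$-dimensional faces. Hence the family $\mathcal G$ of those $p$-dimensional faces which contain $R$, but no such $R'$, is uncountable. Two distinct members of $\mathcal G$ meet in a face of dimension less than $p$ which contains $R$. This face must be $R$. □

These faces need not be closed or exposed. The next lemma, a form of the familiar fact that a convex envelope can be computed face by face, nevertheless provides linear functions that peak near them. We write $\mathbf 1_U$ for the function equal to $1$ on $U$ and to $0$ elsewhere.

**Lemma 3.3.** *Let $F$ be a face of $K$, let $l_0\in F$, and let $Q\subset K$ be a compact convex set containing $0$ and $2l_0$. Let $b$ be a unit vector with $\langle l_0,b\rangle=1$, and let $U\subset\mathbb R^N$ be an open set such that $\langle\cdot,b\rangle$ vanishes on $F\setminus U$. Then for each $\varepsilon\in\,]0,1]$ there is $z\in\mathbb R^N$ such that*

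$$\langle l_0,z\rangle\ge\tfrac12\qquad\text{and}\qquad\forall l\in Q\quad\langle l,z\rangle\le\varepsilon+|l|\,\mathbf 1_U(l).$$

*Proof.* The function $\psi(l):=\mathbf 1_U(l)\max\{0,\langle l,b\rangle\}$ is l.s.c., is bounded on $Q$, and satisfies $\psi\ge\langle\cdot,b\rangle$ on $F$. The set

$$Z:=\operatorname{conv}\{(l,t):l\in Q,\ t\ge\psi(l)\}$$

is the sum of a compact convex set and a vertical half-line, so it is closed.

If $l_0$ is a convex combination, with positive weights, of points of $Q$, then all these points belong to $F$. Consequently $(l_0,t)\in Z$ implies $t\ge\langle l_0,b\rangle=1$. We may thus strictly separate $(l_0,1-\varepsilon/2)$ from $Z$. The separating hyperplane is not vertical, because $l_0\in Q$. It is therefore the graph of an affine function $a=\langle\cdot,z\rangle+\beta$ with $a\le\psi$ on $Q$ and $a(l_0)>1-\varepsilon/2$.

Now $\beta=a(0)\le\psi(0)=0$, so $\langle l_0,z\rangle\ge1/2$. On the other hand,

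$$\beta=2a(l_0)-a(2l_0)>(2-\varepsilon)-2=-\varepsilon .$$

Hence $\langle l,z\rangle\le\psi(l)+\varepsilon$ on $Q$, which gives the second inequality. □

We come to the main result.

**Theorem 3.4.** *Let $C\subset\mathbb R^N$ be nonempty, closed and convex, with barrier cone $K$.*

i. *If $K$ has countably many faces, every description of $C$ satisfying $\mathcal D(0)$ has a common rate.*

ii. *If $K$ has uncountably many faces, $C$ has an arbitrarily slow description which is convex, Lipschitz and of class $C^\infty$.*

*Proof.* i. Take $(l_i)$ from lemma 3.1 and put

$$P_m:=\operatorname{conv}\{0,l_1,\dots,l_m\},\qquad\omega_m(s):=\sup_{l\in P_m}\big(\sigma_s(l)-\sigma(l)\big).$$

Fix $m$. By (2.1), for all small $s\ge0$ the function $\sigma_s$ is finite at $l_1,\dots,l_m$, hence on $P_m$. An l.s.c. convex function which is finite on a polytope is continuous relative to it [16, theorem 10.2]. Dini's theorem therefore shows that $\omega_m(s)\to0$ as $s\downarrow0$. It follows that

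$$\omega:=\sum_{m\ge1}2^{-m}\min\{1,\omega_m\} \tag{3.2}$$

is a modulus. Each $l\in K$ belongs to $\mu P_m$ for some $\mu>0$ and some $m$, and then $\sigma_s(l)-\sigma(l)\le\mu2^m\omega(s)$ for small $s$. By lemma 2.2, $\omega$ is a common rate.

ii. We attach points to the nodes of an infinitely branching tree. Each branch will determine an inequality, valid on $C$, which the $k$-th point of the branch violates by at least $1/k$. On the other hand, any fixed valid inequality will be violated by more than a given positive amount at only finitely many nodes.

*Step 1: a metric space of faces.* Take $R$ and $\mathcal G$ from lemma 3.2. For $F\in\mathcal G$ choose $l_F\in F\setminus R$. By (3.1), $l_F\notin\operatorname{span}R$, so we may scale $l_F$ to be at distance $1$ from this subspace. The orthogonal projection $b_F$ of $l_F$ onto $R^\perp$ then satisfies

$$|b_F|=1,\qquad\langle l_F,b_F\rangle=1,\qquad\langle\cdot,b_F\rangle=0\ \text{ on }R.$$

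Let $\Pi_F$ be the orthogonal projector onto $\operatorname{span}F$. By (3.1),

$$\rho(F,F'):=|l_F-l_{F'}|+|\sigma(l_F)-\sigma(l_{F'})|+\|\Pi_F-\Pi_{F'}\|$$

is a metric on $\mathcal G$. This space is separable, being isometric to a subset of a finite dimensional normed space. Hence only countably many of its points have a countable neighbourhood. After removing them, we may assume that $\mathcal G$ is nonempty and has no isolated point.

*Step 2: the tree.* A *node* is a finite sequence $\tau$ of positive integers, and $|\tau|$ denotes its length. Its *ancestors* are its proper initial segments, and its *parent* is the longest of them. Fix a bijection $\tau\mapsto n(\tau)$ from the nonempty nodes onto the positive integers.

By induction on the length, we construct $F_\tau\in\mathcal G$ and $r_\tau>0$, together with a point $x_\tau$ when $\tau$ is nonempty. We abbreviate $l_{F_\tau}$, $b_{F_\tau}$, $\Pi_{F_\tau}$ to $l_\tau$, $b_\tau$, $\Pi_\tau$. Start with any $F_\emptyset\in\mathcal G$ and with $r_\emptyset:=1$.

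Let $\tau$ have length $k\ge1$ and parent $\pi$, and put $n:=n(\tau)$. Since $F_\pi$ is not isolated, we can choose $F_\tau$, different from the faces of all the ancestors of $\tau$, with

$$\rho(F_\tau,F_\pi)<\min\{r_\pi/2,\,2^{-n}\}. \tag{3.3}$$

Consider the open set

$$U_\tau:=\{l:|l-\Pi_\tau l|<1/n\}\ \setminus\bigcup_{\alpha\text{ ancestor of }\tau}\operatorname{span}F_\alpha .$$

By (3.1) and lemma 3.2, $F_\tau\setminus U_\tau=R$, and $\langle\cdot,b_\tau\rangle$ vanishes on this set. Let

$$Q_\tau:=\{l:|l|\le M,\ \sigma(l)\le M\},$$

where $M\ge n$ is large enough that $2l_\tau\in Q_\tau$. This is a compact convex subset of $K$ containing $0$. Lemma 3.3 yields $z_\tau$ such that $\langle l_\tau,z_\tau\rangle\ge1/2$ and

$$\forall l\in Q_\tau\qquad\langle l,z_\tau\rangle\le\frac1n+|l|\,\mathbf 1_{U_\tau}(l). \tag{3.4}$$

Choose $y_\tau\in C$ with $\langle l_\tau,y_\tau\rangle>\sigma(l_\tau)-1/k$, and set

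$$x_\tau:=y_\tau+\frac4k\,z_\tau .$$

Then $\langle l_\tau,x_\tau\rangle-\sigma(l_\tau)>1/k$. We can therefore choose $0<r_\tau\le\min\{r_\pi/2,2^{-n}\}$ such that, for $(l,t)\in\mathbb R^N\times\mathbb R$,

$$|l-l_\tau|+|t-\sigma(l_\tau)|\le r_\tau\quad\Longrightarrow\quad\langle l,x_\tau\rangle-t\ge\frac1k . \tag{3.5}$$

This completes the construction. The radii are at least halved from one generation to the next. Summing (3.3) thus shows that, whenever $\tau'$ equals or extends a node $\tau$ with parent $\pi$,

$$\rho(F_{\tau'},F_\tau)\le r_\tau\qquad\text{and}\qquad\rho(F_{\tau'},F_\pi)\le2^{1-n(\tau)}. \tag{3.6}$$

*Step 3: for fixed $l$ and $k\ge1$, only finitely many nodes $\tau$ of length $k$ satisfy $l\in U_\tau$.* Suppose that these nodes form an infinite set $S$. Let $\pi$ be a longest node having infinitely many extensions in $S$. Each child of $\pi$ is an initial segment of only finitely many members of $S$. So there are nodes $\tau_j\in S$ which equal or extend pairwise distinct children $\pi_j$ of $\pi$.

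Both $n(\pi_j)$ and $n(\tau_j)$ tend to infinity. By (3.6), $\Pi_{\tau_j}\to\Pi_\pi$. Since $|l-\Pi_{\tau_j}l|<1/n(\tau_j)$, we get $l\in\operatorname{span}F_\pi$. But $\pi$ is an ancestor of $\tau_j$, and this contradicts $l\in U_{\tau_j}$.

*Step 4: the constraint.* Fix $l\in K$. For all but finitely many $\tau$ we have $l\in Q_\tau$, and then (3.4) gives

$$\langle l,x_\tau\rangle-\sigma(l)\le\frac4{n(\tau)}+\frac{4|l|}{|\tau|}\,\mathbf 1_{U_\tau}(l).$$

The last term exceeds a given $\varepsilon>0$ only if $|\tau|<4|l|/\varepsilon$ and $l\in U_\tau$. By step 3 this happens for finitely many $\tau$. Hence the sets $X_{n(\tau)}:=\{x_\tau\}$ satisfy (2.3). Lemma 2.3 provides a convex, Lipschitz, $C^\infty$ description $h$ of $C$ which satisfies $\mathcal D(0)$ and

$$h(x_\tau)\le2^{-n(\tau)}\quad\text{for every nonempty node }\tau. \tag{3.7}$$

*Step 5: the objective.* Let $\omega$ be a modulus. Every node has infinitely many children, so we can choose nodes $\tau_1,\tau_2,\dots$, with $|\tau_k|=k$ and each the parent of the next, such that the numbers $s_k:=2^{-n(\tau_k)}$ decrease to $0$ and

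$$\omega(s_k)\le\frac1{k+1}.$$

By (3.6), the pairs $(l_{\tau_k},\sigma(l_{\tau_k}))$ form a Cauchy sequence. Their limit $(l,t)$ satisfies

$$|l-l_{\tau_k}|+|t-\sigma(l_{\tau_k})|\le r_{\tau_k}\quad\text{for all }k.$$

As $\sigma$ is l.s.c., we have $\sigma(l)\le t$. Thus $l\in K$, and (3.5) gives $\langle l,x_{\tau_k}\rangle-\sigma(l)\ge1/k$ for all $k$.

Let $0<s\le s_1$, and take $k$ with $s_{k+1}\le s\le s_k$. By (3.7) we have $x_{\tau_{k+1}}\in C_s$. Therefore the admissible objective $f:=-l$ satisfies

$$e_f(s)=\sigma_s(l)-\sigma(l)\ge\frac1{k+1}\ge\omega(s_k)\ge\omega(s).\qquad\square$$

A uniform rate requires more of the feasible set. We call $C$ *approximately polyhedral* if, for each $\varepsilon>0$, there is a polyhedron $P\supset C$ on which $d(\cdot,C)\le\varepsilon$. Approximation by polyhedra in the Hausdorff distance was studied by Ney and Robinson [15]. Such a set has the same barrier cone as $P$, so this cone is polyhedral.

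**Theorem 3.5.** *Let $C\subset\mathbb R^N$ be nonempty, closed and convex.*

i. *If $C$ is approximately polyhedral, every description of $C$ satisfying $\mathcal D(0)$ has a uniform rate.*

ii. *Otherwise $C$ has a convex, Lipschitz, $C^\infty$ description which satisfies $\mathcal D(0)$ and has no uniform rate.*

*Proof.* i. Let $P=\{x:\langle l_i,x\rangle\le\beta_i,\ 1\le i\le m\}$ correspond to $\varepsilon$. Then $\sigma(l_i)\le\beta_i$. By Hoffman's theorem [10], there is $\kappa>0$ such that $d(x,P)$ is at most $\kappa$ times the largest violation of these inequalities at $x$. Hence

$$\Delta(s)\le\varepsilon+\kappa\max_i\big(\sigma_s(l_i)-\sigma(l_i)\big),$$

and (2.1) gives $\limsup_{s\downarrow0}\Delta(s)\le\varepsilon$.

ii. There is $\varepsilon>0$ such that every polyhedron $P\supset C$ contains a point $x_P$ with $d(x_P,C)>\varepsilon$. Direct these polyhedra by reverse inclusion. By Tychonoff's theorem, along some subnet the limit

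$$\Lambda(l):=\lim\,\langle l,x_P\rangle\in[-\infty,+\infty]$$

exists for every $l$. Each closed half-space containing $C$ eventually contains $x_P$, so $\Lambda\le\sigma$.

We now replace the subnet by a sequence. This step amounts to the first countability of the astral space of [8], and we give a direct argument. The set $K':=\{\Lambda<+\infty\}$ is a convex cone containing $K$, and $\Lambda$ is additive and positively homogeneous on it. Moreover $K'\cup(-K')=\mathbb R^N$.

The faces of $K'$ are totally ordered by inclusion. Indeed, suppose that $l\in F\setminus F'$ and $l'\in F'\setminus F$. By symmetry we may assume $l-l'\in K'$. Then $l=l'+(l-l')$ forces $l'\in F$, a contradiction.

So $K'$ has at most $N+1$ faces, and lemma 3.1 provides a sequence $(l_i)$ generating it. Choose points $x_n$ among the $x_P$ such that $\langle l_i,x_n\rangle\to\Lambda(l_i)$ for each $i$. Taking positive combinations, we get $\langle l,x_n\rangle\to\Lambda(l)\le\sigma(l)$ for all $l\in K'$. Lemma 2.3, applied with $X_n:=\{x_n\}$, gives a description for which $\Delta(s)>\varepsilon$ for all $s>0$. □

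We end this section by showing that $C^\infty$ cannot be replaced by "real analytic" in theorem 3.4.ii. More generally, the constraints covered by [6, proposition 3.4] are never arbitrarily slow, whatever their feasible set.

A finite convex function $g$ is *weakly analytic* [11] if, whenever it is constant on a nondegenerate segment, it is constant on the line containing that segment. It belongs to the *class $\mathcal F$* [2] if the following holds. Suppose that $g(x_n)\le\alpha_n$ with $(\alpha_n)$ convergent, that $|x_n|\to\infty$, and that $x_n/|x_n|$ tends to a vector $u$ at which the recession function of $g$ vanishes. Then, for each $t>0$, one has $g(x_n-tu)\le\alpha_n$ for large $n$.

The proof below adapts the least-norm argument of [2] and [6].

**Proposition 3.6.** *Let each of the convex functions $f_1,\dots,f_k:\mathbb R^N\to\mathbb R$ be weakly analytic or of class $\mathcal F$. If $h:=\max\{0,f_1,\dots,f_k\}$ has a nonempty zero set $C$, then $h$ has a common rate.*

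*Proof.* We use induction on $k$. The case $k=0$ is trivial.

Suppose first that one of the functions, say $f_k$, is negative somewhere on $C$. The function $h':=\max\{0,f_1,\dots,f_{k-1}\}$ has a common rate $\omega$. Denote its zero set by $C'$, and let $f$ be a linear objective admissible for $C$. Slater's theorem gives $\lambda\ge0$ with $\inf_{C'}(f+\lambda f_k)=v_f(0)$. In particular $f+\lambda f_k$ is admissible for $C'$, so

$$v_f(s)\ge\inf_{\{h'\le s\}}(f+\lambda f_k)-\lambda s\ge v_f(0)-O(\omega(s))-\lambda s .$$

By lemma 2.2, $\omega(s)+s$ is a common rate for $h$.

Suppose now that all the $f_i$ vanish on $C$. We claim that $h$ has a uniform rate. If not, there is $\varepsilon>0$ such that each of the closed sets $\{h\le1/n\}\cap\{d(\cdot,C)\ge\varepsilon\}$ is nonempty. Let $x_n$ be a point of least norm in the $n$-th set. Then $|x_n|\to\infty$, and along a subsequence $x_n/|x_n|\to u$.

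By convexity $C+tu\subset C$ for $t\ge0$. Thus each $f_i$ is constant on a half-line of direction $u$, and its recession function vanishes at $u$. If $f_i$ is weakly analytic, it is constant on a line of direction $u$, hence on every such line. So for both classes $f_i(x_n-u)\le1/n$ for large $n$ in the subsequence. Moreover

$$d(x_n-u,C)=d(x_n,C+u)\ge\varepsilon .$$

But $|x_n-u|^2=|x_n|^2-2\langle x_n,u\rangle+1<|x_n|^2$ for large $n$ in the subsequence. This contradicts the choice of $x_n$. □

## 4. Multipliers in convex programming

Property $\mathcal D$ does not ensure that $(D)$ has a solution [6, §4]. One may try to repair this by replacing $h$ with $\varphi\circ h$, where $\varphi$ is continuous and increasing and $\varphi(0)=0$. The new constraint is quasiconvex and has the same family of sublevel sets. We say that $f$ has a *$\varphi$-multiplier* if

$$\inf_x\{f(x)+\lambda\varphi(h(x))\}=v_f(0)\quad\text{for some }\lambda\ge0 .$$

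**Theorem 4.1.** *Let $C\subset\mathbb R^N$ be nonempty, closed and convex, with barrier cone $K$.*

i. *Suppose that $K$ has countably many faces. For each finite convex description $h$ of $C$ satisfying $\mathcal D(0)$, there is a continuous, increasing, concave modulus $\varphi$ such that every admissible objective has a $\varphi$-multiplier.*

ii. *Suppose that $K$ has uncountably many faces. Then $C$ has a convex, Lipschitz, $C^\infty$ description $h$ with the following properties:*

   (a) *no admissible objective has a duality gap;*

   (b) *for each nonincreasing function $\eta:\,]0,+\infty[\,\to\,]0,+\infty[$ tending to $0$ at infinity, some admissible linear $f$ satisfies $v_f(0)-\theta_f(\lambda)\ge\eta(\lambda)$ for all large $\lambda$;*

   (c) *for each modulus $\varphi$, some admissible linear $f$ has no $\varphi$-multiplier.*

*Proof.* Let $h$ be convex and $f$ admissible. For $s\ge t>0$ we have $(1-t/s)C+(t/s)C_s\subset C_t$. The convexity of $f$ then gives

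$$e_f(s)\le\frac st\,e_f(t). \tag{4.1}$$

i. By theorem 3.4.i there is a common rate $\omega$, and we may assume $\omega\le1$. Put

$$\varphi(s):=s+\inf_{t>0}\{\omega(t)+s/t\}.$$

This is a continuous, increasing, concave modulus, and $\varphi(s)\ge s+\omega(s)$. We have $e_f(s)=O(\varphi(s))$ near $0$, and (4.1) controls $e_f$ away from $0$. So there is $\lambda$ with $e_f\le\lambda\varphi$ on $[0,+\infty[$. For every $x$ it follows that

$$f(x)\ge v_f(h(x))\ge v_f(0)-\lambda\varphi(h(x)).$$

Since $\varphi\circ h$ vanishes on $C$, $\lambda$ is a $\varphi$-multiplier.

ii. Take $h$ from theorem 3.4.ii. For small $t>0$ the number $e_f(t)$ is finite, and (4.1) gives $e_f(s)\le e_f(t)(1+s/t)$ for all $s\ge0$. Hence $\theta_f(e_f(t)/t)\ge v_f(0)-e_f(t)$. Letting $t\downarrow0$ proves (a).

For (b), choose an admissible linear $f$ with $e_f(s)\ge\eta(s^{-1/2})+\sqrt s$ for small $s$. Then use the inequality $\theta_f(\lambda)\le v_f(s)+\lambda s$ with $s=\lambda^{-2}$.

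Finally, a $\varphi$-multiplier $\lambda$ yields $e_f\le\lambda\varphi$. This is impossible for an objective with $e_f(s)\ge\sqrt{\varphi(s)+s}$ for small $s$, which proves (c). □

We conclude with comments on the scope of these results and on earlier work.

- A convex cone in the plane has finitely many faces, so the first alternative of theorems 3.4 and 4.1 always holds when $N\le2$. For $N\ge3$, the Lorentz cone $C$ has barrier cone $-C$, which has a continuum of extreme rays. It falls under the second alternative, as does the cone of positive semidefinite matrices of any order at least two. For these cones every admissible linear objective attains its minimum at the origin, so slow convergence is not caused by a lack of primal solutions.

- For convex constraints, Slater's condition and Li's condition $\Delta(s)=O(s)$ [13] both give the common rate $\omega(s)=s$. Coercive constraints on $\mathbb R^N$ have a uniform rate. Proposition 3.6 adds a common rate to the zero-gap theorem of [6] for mixtures of weakly analytic and class $\mathcal F$ constraints. In contrast, the weak compactness criterion of [6, lemma 2.4] does not guarantee a common rate in any infinite dimensional reflexive space, by proposition 2.4.ii.

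- Later criteria for a zero gap include those of Tseng [17] for separable programs, Ernst and Volle [9] in terms of the feasible set or the objective alone, and Borwein, Burachik and Yao [5] in terms of approximate subdifferentials. They address the limit of $e_f$. Power rates are known for structured data: see the error bounds of G. Li [12] for convex polynomials, and Warga's fractional power penalties [18] for analytic problems on compact sets. Theorem 4.1.ii shows that, for smooth convex data, the absence of gaps does not yield an exact penalty of any fixed shape.

- On bounded subsets of $\mathbb R^N$ an error bound with some modulus always holds; see Liu and Lourenço [14] for a systematic treatment. Combining the moduli of countably many balls as in (3.2), and using (2.2), one sees that all coercive admissible objectives share a rate. The behaviour in theorem 3.4.ii is thus produced at infinity. In this it differs from the convex function without a Kurdyka–Łojasiewicz inequality constructed by Bolte, Daniilidis, Ley and Mazet [4], whose set of minimizers is compact.

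The barrier cone cannot be replaced by its closure in our criterion, and so the recession cone of $C$ does not settle the question. Consider the following subsets of $\mathbb R^2\times\mathbb R$:

$$A:=\big\{(x,t):t\ge\sqrt{1+|x|^2}\big\},\qquad B:=\big\{(x,t):t\ge\max\{0,|x|-\sqrt{|x|}\}\big\}.$$

Both have the Lorentz cone as recession cone. Their barrier cones are respectively

$$\{(a,b):|a|\le-b\}\qquad\text{and}\qquad\{(a,b):|a|<-b\}\cup\{0\}.$$

The first has uncountably many faces, so $A$ has an arbitrarily slow description. The second has two faces, so every description of $B$ satisfying $\mathcal D(0)$ has a common rate. Since this second cone is not closed, $B$ is not approximately polyhedral, and by theorem 3.5 some of these descriptions have no uniform rate.
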